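# Besicovitch Sets and the Limits of Consistency for Normalized Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Known consistency conditions for regression with normalized radial basis function networks depend on how small the kernel can become. We determine when this dependence can be removed for kernels of bounded support and designs with a density, under fixed bounds on the weights, the regression function and the diameters of the receptive fields. With axis-parallel fields, any number $k_n\to\infty$ of nodes with $k_n\log n/n\to0$ gives consistency for every kernel. With arbitrary ellipsoids in dimension $d\ge2$, every such sequence, however slow, fails for some smooth kernel: all empirical risk minimizers are inconsistent for pure noise on the unit cube. Each family of shapes obeys one of these alternatives, according to a covering property that Besicovitch sets violate. We also replace the kernel term $\log(1/\delta_n)$ of the known conditions by $\log n+\log\log(1/\delta_n)$, and show that the iterated logarithm has the best possible order.**

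***Index Terms*—Besicovitch sets, empirical risk minimization, inconsistency, nonparametric regression, normalized radial basis function networks.**

## I. Introduction

Radial basis function (RBF) networks are used in two forms. The standard form is a weighted sum of kernels; see Krzyżak *et al.* [7] and Györfi *et al.* [4]. The normalized form of Moody and Darken [11] is a weighted average, in which even very small kernel values can determine the output. Shorten and Murray-Smith [13] describe practical side effects of normalization. This paper concerns its statistical cost.

A **normalized RBF (NRBF) network** is a function on $\mathbb R^d$ of the form

$$f(x)=\frac{\sum_{i=1}^k w_iK(q_i(x))}{\sum_{i=1}^kK(q_i(x))},\qquad q_i(x)=(x-c_i)^TA_i(x-c_i),\tag{1}$$

where $0/0=0$. Let $\mathcal F_n$ consist of the networks with $k\le k_n$ that satisfy the following conditions.

i) Kernel: $K:[0,\infty)\to[0,1]$ is fixed and nonincreasing, with $K(0)=1$. It has either *bounded support*, meaning $K>0$ on $[0,1)$ and $K=0$ on $(1,\infty)$, or *unbounded support*, meaning $K>0$ everywhere.

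ii) Shapes: $A_i\in\mathcal A$, where $\mathcal A$ is a nonempty set of symmetric positive definite matrices, closed under multiplication by positive numbers. We call $q_i$ an *$\mathcal A$-form* and $\{q_i\le1\}$ its *receptive field*.

iii) Parameters: the eigenvalues of $A_i$ lie in $[\ell_n,L_n]$, $\|c_i\|\le R_n$, and $|w_i|\le B_n$.

Throughout, $k_n,L_n,R_n\to\infty$, $\sup_n\ell_n<\infty$ and $B_n\ge1$.

Let $(X,Y),(X_1,Y_1),\dots$ be i.i.d. with $\boldsymbol EY^2<\infty$. Write $\mu$ for the law of $X$, $\mu_n$ for its empirical version, and $r(x)=\boldsymbol E[Y\mid X=x]$. Put

$$J(f)=\boldsymbol E|f(X)-Y|^2,\qquad J_n(f)=\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2,\qquad J^*=J(r).$$

A **least squares estimate** is any $\hat f_n\in\mathcal F_n$ that minimizes $J_n$ up to a deterministic tolerance tending to zero. It is **strongly (weakly) consistent** if $J(\hat f_n)\to J^*$ almost surely (in probability).

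Early consistency results for NRBF networks, with centers at the data points, are due to Xu *et al.* [18]. Krzyżak and Schäfer [9] allowed all parameters to be learned; later work includes [8], [10]. When the positive values of $K$ are bounded away from zero, the growth condition in [9] does not involve the kernel. Neither does the condition for standard RBF networks in [7]. For the remaining kernels of bounded support, [9, Theorem 2] fits the data with a modified kernel and requires

$$\frac{B_n^4k_n}{n}\log\frac{B_n^2k_n}{\delta_n}\to0,\qquad \frac{B_n^4k_nt_n}{\ell_n^{d/2}}\to0,\tag{2}$$

where $K$ falls to the level $\delta_n$ at $1-t_n$. For unbounded support, [9, Theorem 1b)] requires $B_n^4k_n\log(B_n^2/\delta_n)/n\to0$ with $\delta_n=K(4R_n^2L_n)$.

We ask how much of this dependence on $K$ is necessary. The second condition in (2) controls the total volume of the rims of $k_n$ ellipsoids. However, a node near its rim matters only where no other node is much stronger, so the relevant set is the rim of the *union*. For axis-parallel ellipsoids this set is uniformly small. For rotated ellipsoids, a Besicovitch configuration makes an arbitrarily thin rim fill almost the whole union. We show that this difference decides consistency. To our knowledge, no such criterion or lower bound was known.

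Several ingredients are borrowed. Hiding an oscillation in a monotone activation is Sontag's idea [16]. Approximating the logarithms of node outputs is customary for softmax gates with bounded parameters [12]. Our geometric condition is a version of the *Solyanik estimates* of [14], [5]. For the families of shapes that admit Besicovitch-type sets, see [1], [6], [15]. Large capacity alone would not prove our lower bound, since a network might fit the noise by spikes of negligible volume. We tune the capacity so that the noise can be partly fitted, but not by spikes.

Section II states the results, Section III develops the tools, and Section IV contains the proofs.

## II. Consistent and Inconsistent Estimation Algorithms

The dependence on the kernel can be weakened exponentially, and the kernel need not be modified.

**Theorem 1:** Let $B_n\to\infty$, or let $B_n=B\ge\sup|r|$. Suppose that

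$$\frac{B_n^4k_n}{n}\Big(\log n+\log\log\frac e{\delta_n}\Big)\to0\tag{3}$$

and that one of the following holds.

a) $K$ has bounded support, $X$ has a bounded density, and $\delta_n=K(1-t_n)$, where $t_n\in(0,1)$ and $B_n^2k_nt_n\ell_n^{-d/2}\to0$.

b) $K$ has unbounded support, $\int K(\|x\|^2)dx<\infty$, $X$ is bounded, and $\delta_n=K(4R_n^2L_n)$.

Then every least squares estimate is strongly consistent.

The growth conditions in a) follow from (2). In b), the term $\log n$ is absent from [9], so the gain arises when $1/\delta_n$ grows faster than every power of $n$.

*Example:* For the bump kernel $K(v)=\exp(-v/(1-v))$, $v<1$, condition (2) forces $k_n=o(\sqrt n)$. With $\ell_n=1$ and $t_n=n^{-2}$, Theorem 1 needs only $B_n^4k_n\log n=o(n)$.

Whether the kernel can be eliminated altogether depends on $\mathcal A$. For a finite nonempty set $Q$ of $\mathcal A$-forms put $\rho_Q(x)=\min_{q\in Q}q(x)$, and define

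$$\omega(t)=\sup_Q\frac{\operatorname{vol}\{1-t<\rho_Q\le1\}}{\operatorname{vol}\{\rho_Q\le1\}},\qquad \omega_0=\lim_{t\downarrow0}\omega(t).$$

**Theorem 2:** Let $\omega_0=0$, $\ell_n=\ell>0$, $B_n=B$ and $k_n\log n/n\to0$. Suppose that $X$ has a density and $|r|\le B$. Then, for every kernel of bounded support, every least squares estimate is strongly consistent.

Our main result is the converse. In the **pure noise model**, $X$ is uniform on $[0,1]^d$ and $Y$ is an independent symmetric sign.

**Theorem 3:** Let $k_n\log n/n\to0$ and $B_n\le n$ for large $n$.

a) Suppose that $\omega_0>0$ and $\ell_n\ge n^{-1/d}$ for large $n$. Then there is a $C^\infty$ kernel of bounded support with the property below, where $\delta_n=K(1-n^{-2})$. For any $\epsilon\in(0,1)$, it can be chosen to equal the Epanechnikov kernel $1-v$ on $[0,1-\epsilon]$.

b) Let $\mathcal A$ be arbitrary and $L_n,R_n\le n$. Then there is a $C^\infty$ kernel of unbounded support with $\int K(\|x\|^2)dx<\infty$ and the property below, where $\delta_n=K(4R_n^2L_n)$.

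There exist $\Delta>0$ and sample sizes $n_1<n_2<\cdots$ along which

$$k_n\log\log(e/\delta_n)\le70n\tag{4}$$

and along which, in the pure noise model, **every** least squares estimate satisfies

$$\boldsymbol P\{J(\hat f_n)-J^*\ge\Delta\}\to1.\tag{5}$$

Together with Lemma 3 below, this gives the following.

**Corollary:** Fix $\ell_n=\ell>0$, $B_n=B$, and any $k_n\to\infty$ with $k_n\log n/n\to0$. Least squares is consistent for all kernels of bounded support and all distributions in Theorem 2 if and only if $\omega_0=0$. This holds for diagonal matrices, for matrices of bounded condition number, and for $d=1$. It fails for the family of all matrices, used in [9], whenever $d\ge2$.

Theorem 3 also shows that (3) is sharp in $\delta_n$. Take $B_n=\ell_n=1$ and $t_{n_j}=n_j^{-2}$, and freeze all parameters at their $n_j$th values for $n_j\le n<n_{j+1}$. In both cases all hypotheses of Theorem 1 then hold, except that $k_n\log\log(e/\delta_n)/n$ is merely bounded. Hence no function of smaller order can replace the iterated logarithm.

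The kernel in Theorem 3 must depend on the parameter sequences, since by Theorem 1 each of these kernels works with sufficiently slow growth.

## III. Tools for the Proofs of the Theorems

### A. Counting Networks

For a network (1) define the set of small denominators

$$S_f(\delta)=\{x:0<\max_iK(q_i(x))<\delta\}.$$

For bounded support, $S_f(K(1-t))\subset\{1-t<\min_iq_i\le1\}$. Summing the volumes of the rims gives

$$\operatorname{vol}S_f(K(1-t))\le C_dk_nt\,\ell_n^{-d/2}\qquad(f\in\mathcal F_n).\tag{6}$$

For unbounded support, $S_f(K(4R_n^2L_n))$ does not meet $\{\|x\|\le R_n\}$.

**Lemma 1:** Let $B\ge1$ and $\epsilon,\delta\in(0,1]$. To each network $f$ with at most $k$ nodes and weights in $[-B,B]$ one can assign a function $\tilde f$ with $|\tilde f|\le B$ and $|f-\tilde f|\le\epsilon$ outside $S_f(\delta)$, as follows. The maximal number $\Pi(N)$ of restrictions of the pairs $(\tilde f,\mathbf 1_{S_f(\delta)})$ to $N$ points satisfies

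$$\log\Pi(N)\le C_dk\log\Big(\frac{2NkB}{\epsilon}\log\frac e\delta\Big).$$

*Proof:* Put $\eta=\epsilon/(5B)$ and $I=\lceil\eta^{-1}\log(k/(\eta\delta))\rceil$. Obtain $\tilde K$ by rounding $K$ down to the set $\{0\}\cup\{e^{-j\eta}:0\le j\le I\}$. Then

$$0\le K-\tilde K\le\eta K+\eta\delta/k.$$

Define $\tilde f$ by (1), using $\tilde K$ and rounding the weights toward zero to multiples of $\eta B$.

Write $K_i=K(q_i(x))$. If $\max K_i=0$, both networks vanish. If $\max K_i\ge\delta$, then $\sum(K_i-\tilde K_i)\le2\eta\sum K_i$. The two normalized vectors then differ by at most $4\eta$ in $\ell^1$, so $|f-\tilde f|\le5\eta B=\epsilon$.

By monotonicity, $\tilde K(v)$ and the truth of $K(v)>0$ and $K(v)\ge\delta$ are determined by the signs of $v-v_l$ for at most $I+3$ thresholds $v_l$. Each $q(x_j)-v_l$ is affine in the $D=(d+1)(d+2)/2$ coefficients of $q$, and $h$ affine functions on $\mathbb R^D$ have at most $(2h+1)^D$ sign patterns. One node with its weight therefore has at most $(2N(I+3)+1)^D(2/\eta+1)$ behaviors. Since $I\le C(kB/\epsilon)^2\log(e/\delta)$, the bound follows. □

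The next lemma excludes fitting by spikes. It uses a large ghost sample, as in Devroye [3].

**Lemma 2:** For $\gamma\in(0,1)$ there is $\Delta=\Delta(\gamma,d)>0$ with the following property. Let $|Y|=1$, $k_n\log n/n\to0$ and $B_n\le n$, and allow the kernel to depend on $n$. Suppose that (4) holds for large $n$ and $\sup_{f\in\mathcal F_n}\mu(S_f(\delta_n))\to0$. Then, with probability tending to one, every $f\in\mathcal F_n$ with $J_n(f)\le1-\gamma$ has $\int f^2d\mu\ge\Delta$.

*Proof:* Since $(f-Y)^2\ge\max\{0,1-2|f|\}$, such an $f$ has $\mu_n\{|f|>\gamma/4\}\ge\gamma/2$. Apply Lemma 1 with $\epsilon=\gamma/16$ and put $G_f=\{|\tilde f|>\gamma/8\}\cup S_f(\delta_n)$. Then

$$\{|f|>\gamma/4\}\subset G_f\subset\{|f|>\gamma/16\}\cup S_f(\delta_n).\tag{7}$$

For large $n$ we have $\log\Pi(n^2)\le C_1n$, where $C_1$ depends only on $d$.

Let $\beta<1/3$, and let $E$ be the event that some $G_f$ has $\mu(G_f)\le\beta$ and $\mu_n(G_f)\ge\gamma/2$. Extend the sample to $n^2$ points. On $E$, Markov's inequality shows that with conditional probability at least $1/2$ this set contains at most $2\beta n^2+n\le3\beta n^2$ of them, for large $n$.

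Now permute the points at random. A fixed set of at most $3\beta n^2$ points occupies at least $\gamma n/2$ of the first $n$ positions with probability at most $2^n(3\beta)^{\gamma n/2}$. Therefore

$$\boldsymbol P(E)\le2e^{C_1n}2^n(3\beta)^{\gamma n/2}\to0$$

if $\beta=\beta(\gamma,d)$ is small. Outside $E$, (7) gives $\mu\{|f|>\gamma/16\}\ge\beta/2$ for large $n$. Take $\Delta=\beta\gamma^2/512$. □

### B. Unions of Ellipsoids

The first lemma adapts classical arguments: a one-dimensional covering estimate of the kind used in [14], [5], and Besicovitch's construction.

**Lemma 3:**

a) If, for some $\kappa>0$, the matrix $A-\kappa\operatorname{diag}(A)$ is positive semidefinite for all $A\in\mathcal A$, then $\omega(t)\le2d^2t/\kappa$. This covers diagonal matrices and matrices of condition number at most $1/\kappa$.

b) If $d\ge2$ and $\mathcal A$ contains all positive definite matrices, then $\omega(t)=1$ for all $t\in(0,1)$.

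*Proof:* For a), assume $t<\kappa/d$. Let $x$ belong to $S=\{1-t<\rho_Q<1\}$. Let $q$, with parameters $A,c$, attain the minimum at $x$, and put $y=x-c$. With $D=\operatorname{diag}(A)$, the eigenvalues of $D^{-1/2}AD^{-1/2}$ are at least $\kappa$. Hence $y^TAD^{-1}Ay\ge\kappa q(x)$, and some coordinate $i$ has $(Ay)_i^2/A_{ii}\ge\kappa q(x)/d$.

The minimum of $q$ on the line $x+\mathbb Re_i$ is thus $\beta=q(x)-(Ay)_i^2/A_{ii}\le1-\kappa/d$. The part of the chord $\{q<1\}$ on which $q\le1-t$ has relative length

$$\sqrt{1-t/(1-\beta)}\ge1-dt/\kappa.$$

So every point of $S$ lies on a coordinate chord of which $S$ occupies at most the fraction $dt/\kappa$. On any line, these finitely many chords have a subfamily with the same union and overlap at most two. All of them lie in $\{\rho_Q\le1\}$. Fubini's theorem and summation over $i$ prove a).

For b), we use [17, Ch. X, §1, Theorem 1]. For every $\epsilon>0$ there are finitely many planar rectangles of length one whose union has area less than $\epsilon$, while their translates by two units along their long sides have a union of area one. Take the forms of the inscribed ellipses, and add $x_3^2+\dots+x_d^2$ to each. Each planar form is at most $26$ on the corresponding translate, so

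$$\operatorname{vol}\{\rho_Q\le1\}\le\epsilon\operatorname{vol}\{\rho_Q\le27\}.$$

On the other hand, rescaling the forms gives $\operatorname{vol}\{\rho_Q\le(1-t)v\}\ge(1-\omega(t))\operatorname{vol}\{\rho_Q\le v\}$ for all $v>0$. If $27(1-t)^p\le1$, iteration yields $(1-\omega(t))^p\le\epsilon$. Let $\epsilon\to0$. □

We next perturb a fixed configuration so that many nodes share its volume evenly, without changing their shapes.

**Lemma 4:** Let $Q$ be a finite set of $\mathcal A$-forms. Let $T\subset[0,1]^d$ be a compact set on which $\rho_Q$ is positive and attained by a unique form. For all large integers $M$ there are $\mathcal A$-forms $p_1,\dots,p_N$, $N\le2M$, and disjoint sets $C_1,\dots,C_N\subset T$ such that:

1) the parameters of each $p_j$ are within $O(M^{-4})$ of those of a member of $Q$, and every member of $Q$ occurs in this way;

2) $\operatorname{vol}C_j\le2/M$ and $\operatorname{vol}(T\setminus\bigcup C_j)=O(1/M)$;

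3) $p_i\ge p_j+M^{-8}$ on $C_j$ whenever $i\ne j$.

*Proof:* Fix $q\in Q$ with parameters $A,c$. On the compact set $T_q=T\cap\{q=\rho_Q\}$ put

$$z(x)=e_1^TA(x-c)/q(x).$$

The map $x\mapsto A(x-c)/q(x)$ is an inversion composed with invertible affine maps. Hence $\nabla z\ne0$ near $T_q$, and there is a constant $D$ with $\operatorname{vol}\{x\in T_q:z(x)\in I\}\le D|I|$ for all intervals $I$.

Starting from $\min_{T_q}z$, choose $\lfloor M\operatorname{vol}T_q\rfloor+1$ quantiles of $z$ in $[\min z,\max z]$, with volume $1/M$ between consecutive ones. If $T_q$ is empty, use the single value $0$. The quantiles are at least $1/(DM)$ apart. With $\epsilon=M^{-4}$, assign to each quantile $\zeta$ the $\mathcal A$-form

$$p_\zeta(x)=(1+\epsilon\zeta^2)\,q(x-\epsilon\zeta e_1).$$

Uniformly on $T_q$,

$$p_\zeta(x)=q(x)\big[1+\epsilon(\zeta-z(x))^2-\epsilon z(x)^2\big]+O(\epsilon^2).\tag{8}$$

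Let $C_\zeta$ consist of the $x\in T_q$ for which $\zeta$ is the quantile nearest to $z(x)$, and $z(x)$ is at least $M^{-2}$ from every midpoint of consecutive quantiles. Doing this for all $q$ produces at most $M+|Q|$ forms, and 1) and 2) hold.

On $C_\zeta$, any other quantile $\zeta'$ satisfies

$$(\zeta'-z)^2-(\zeta-z)^2=2|\zeta'-\zeta|\,\Big|z-\frac{\zeta+\zeta'}2\Big|\ge\frac2{DM^3}.$$

By (8), $p_{\zeta'}-p_\zeta$ is at least a positive constant times $M^{-7}$ there. Forms derived from other members of $Q$ exceed $p_\zeta$ on $T_q$ by a positive constant. This proves 3). □

### C. A Noise-Fitting Result

We need a quantitative form of Kronecker's theorem, proved by the positive-product method of Bohr and Jessen [2].

**Lemma 5:** Suppose that $|\sum_{i=1}^m\nu_iv_i|\ge\sigma$ for all nonzero $\nu\in\{-2,\dots,2\}^m$. For any signs $y_i$, every interval of length $\tau>10\cdot2^m/\sigma$ contains a $\lambda$ with $\sum y_i\cos\lambda v_i\ge m/4$.

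*Proof:* Expand

$$\Big(\sum_iy_i\cos\lambda v_i-\frac m4\Big)\prod_i(1+y_i\cos\lambda v_i)$$

into exponentials. The constant term is $m/4$, and the absolute values of the coefficients sum to at most $2^m\cdot5m/4$. Every nonconstant exponential has a mean of modulus at most $2/(\sigma\tau)$ over the interval. The whole expression thus has positive mean. As the product is nonnegative, the first factor is positive somewhere. □

From now on let $k_n\log n/n\to0$, and put

$$M=\lfloor k_n/6\rfloor,\qquad m=\lceil4n/M\rceil,\qquad\Lambda=13^m,\qquad H(v)=2^{-\Lambda v}\Big(1+\frac18\cos\pi\Lambda v\Big).$$

Then $m/\log n\to\infty$, so $\Lambda$ grows faster than every power of $n$. Moreover,

$$-2\Lambda\le(\log H)'<0,\qquad k_n\log(3\Lambda)=(24\log13+o(1))n\le70n\tag{9}$$

for large $n$. Set $t_0=10^{-4}$.

**Lemma 6:** Consider the pure noise model. Let $\alpha>0$ and $1-t_0\le a<a'<b<1$, and let $Q$ be a finite set of $\mathcal A$-forms with

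$$\mu\{a'<\rho_Q<b\}\ge\alpha,\qquad\mu\{q\in[a,a']\cup[b,1]\text{ for some }q\in Q\}\le\frac\alpha{1000}.\tag{10}$$

Let $K_n$ be kernels such that, for large $n$:

- $\log K_n$ is $\sqrt\Lambda$-Lipschitz on $[0,a]$;
- $K_n$ is a positive multiple of $H$ on $[a',b]$;
- $K_n$ has bounded support, or $\rho_Q<1$ on $[0,1]^d$.

Then, with probability tending to one, some network $f$ with kernel $K_n$ has $J_n(f)\le1-\alpha/100$. It has at most $k_n$ nodes, weights in $[-1,1]$, and $\mathcal A$-forms whose parameters are within $o(1)$ of those in $Q$.

*Proof:* Distinct forms agree only on a null set. By (10), we can choose compact subsets $T$ and $G$ of the cube with

$$T\subset\{a'<\rho_Q<b\},\qquad G\subset\{\rho_Q>1\}\cup\{\rho_Q<a,\ q\notin[a,a']\text{ for all }q\in Q\},$$

such that the minimizing form is unique on $T$, $\mu(T)\ge0.9\alpha$, and $\mu(T\cup G)\ge1-\alpha/500$.

Take $p_j,C_j$ from Lemma 4. For numbers $s_j\in[1,1+M^{-9}]$, to be chosen later, let $f$ have the three nodes

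$$s_jp_j,\qquad(s_j+1/\Lambda)p_j,\qquad(s_j+2/\Lambda)p_j$$

for each $j$, with weights $1/3,\,-1,\,2/3$. This uses at most $6M\le k_n$ nodes. The estimates in the first two steps are uniform in the $s_j$.

1) *The network is $o(1)$ on $G$.* Where $\rho_Q>1$, all nodes vanish for large $n$. On the rest of $G$, compactness gives $\gamma\in(0,b-a')$ such that each $q(x)$ is either at most $a-\gamma$ or at least $a'+\gamma$.

In a triple of the first kind, the kernel values have ratios $1+O(\Lambda^{-1/2})$. Its weights sum to zero, so its contribution to the numerator is $o(1)$ times its contribution to the denominator. At least one such triple exists, so the denominator is at least $K_n(a)$. All nodes of the second kind together contribute at most $2k_n2^{-\Lambda\gamma/2}K_n(a)$, which is negligible.

2) *The network oscillates on $C_j$.* Here the arguments of the $j$th triple lie in a fixed compact subinterval of $(a',b)$. All other arguments exceed them by at least $M^{-8}/2$. The other nodes thus have relative total size at most $2k_n2^{-\Lambda M^{-8}/2}=o(1)$.

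Write $p=p_j(x)\in[1-t_0,1]$ and $\theta=\pi\Lambda s_jp$. The kernel values of the triple are proportional to

$$2^{-ip}\Big(1+\frac18\cos(\theta+i\pi p)\Big),\qquad i=0,1,2.$$

Replacing $p$ by $1$ with $\theta$ fixed changes each of the last two values by at most $0.6t_0$, and the weighted average by at most $2t_0$. With $\xi=\frac18\cos\theta$, the values become $1+\xi$, $(1-\xi)/2$ and $(1+\xi)/4$. Consequently, for large $n$,

$$|f(x)-\varphi|\le3t_0,\qquad\varphi=\frac{4\xi}{7+3\xi}.$$

Since $\varphi^2\le0.0057$ and $|\varphi-4\xi/7|\le0.0041$, we obtain

$$(f(x)-y)^2\le1-\frac y7\cos\big(\pi\Lambda s_jp_j(x)\big)+\frac1{64}\qquad(x\in C_j,\ y=\pm1).\tag{11}$$

3) *Choice of the $s_j$.* By Chernoff's bound, the probability that some $C_j$ contains more than $m$ sample points is at most $2Me^{-2n/(3M)}\to0$.

Condition on which sample points fall in which cells. The values $v_i=p_j(X_i)$ with $X_i\in C_j$ are then independent. Their densities are at most $D/\mu(C_j)$ for a constant $D=D(Q)$, because $\operatorname{vol}\{p_j\le v\}$ is a bounded multiple of $v^{d/2}$ and $v_i\in[1/2,1]$. If the cell contains at most $m$ points, the hypothesis of Lemma 5 with $\sigma=6^{-m}$ fails with probability at most $5^m\cdot2\sigma D/\mu(C_j)$. The cell is occupied with probability at most $n\mu(C_j)$. The total failure probability is therefore at most $4DMn(5/6)^m\to0$.

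The number $\pi\Lambda s_j$ ranges over an interval of length $\pi13^mM^{-9}$, which exceeds $10\cdot12^m$ for large $n$. By Lemma 5 we can choose the $s_j$, separately for each cell, so that $Y_i\cos(\pi\Lambda s_jv_i)$ has average at least $1/4$ in every occupied cell.

Now use (11), the inequality $1/28-1/64>1/50$, and the bound $(f-Y)^2\le4$ outside $G\cup\bigcup C_j$. These sets are deterministic, so Chebyshev's inequality gives

$$J_n(f)\le1-\frac{0.9\alpha}{50}+\frac{3\alpha}{500}+o_P(1)=1-0.012\alpha+o_P(1).\qquad\square$$

## IV. Proofs of the Theorems

*Proof of Theorems 1 and 2:*

1) *Small denominators.* We claim that for every $\epsilon>0$ there is a sequence $\delta_n$ satisfying (3) and

$$\limsup_nB_n^2\sup_{f\in\mathcal F_n}\mu(S_f(\delta_n))\le\epsilon.\tag{12}$$

For Theorem 1 this follows from (6) and the sentence after it.

For Theorem 2, take a ball $W$ with $B^2\mu(W^c)\le\epsilon/2$. Given $f$, let $Q$ consist of its forms whose receptive fields meet $W$. These fields lie within distance $2\ell^{-1/2}$ of $W$, so

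$$\operatorname{vol}\big(S_f(K(1-t))\cap W\big)\le\operatorname{vol}\{1-t<\rho_Q\le1\}\le C_{W,\ell}\,\omega(t).$$

As $\omega_0=0$ and $\mu$ is absolutely continuous, (12) holds with the constant $\delta_n=K(1-t)$ for small $t$. Then (3) holds as well.

2) *Estimation error.* Suppose first that $|Y|\le y_0$, and put $b_n=B_n+y_0$. For $\epsilon\le1$, Lemma 1 with accuracy $\epsilon/b_n$ gives

$$|(f-y)^2-(\tilde f-y)^2|\le2\epsilon+b_n^2\mathbf 1_{S_f(\delta_n)}.$$

The classes $\{(\tilde f-y)^2\}$ and $\{b_n^2\mathbf 1_{S_f(\delta_n)}\}$ take values in $[0,b_n^2]$ and have at most $\Pi(n)$ restrictions to the sample. By Pollard's inequality [4, Theorem 9.1], the largest deviation of an empirical mean from its expectation in either class exceeds $\epsilon$ with probability at most

$$8\Pi(n)\exp\big(-n\epsilon^2/(128b_n^4)\big).$$

By (3), $\log\Pi(n)+\log n=o(n/b_n^4)$, so these probabilities are summable. Using (12) and letting $\epsilon\to0$, we obtain $\sup_{\mathcal F_n}|J_n-J|\to0$ almost surely.

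For general $Y$, truncation at $\pm y_0$ changes $\sqrt{J(f)}$ and $\sqrt{J_n(f)}$ by at most the true and empirical $L_2$-norms of the removed part. The strong law and $y_0\to\infty$ give

$$\sup_{f\in\mathcal F_n}\big|\sqrt{J_n(f)}-\sqrt{J(f)}\big|\to0\quad\text{almost surely}.\tag{13}$$

3) *Approximation error.* We follow the idea of [9, Lemma 3]. Approximate $r$ in $L_2(\mu)$ by a bounded continuous $g$, with $|g|\le B$ when $B_n=B$. Fix $A\in\mathcal A$ and an open cube $W$ with $\mu(W)$ near one. Use centers $c_i$ on a grid in $W$, weights $g(c_i)$, and matrices $A/h$. As the mesh tends to zero, the network converges at each $x\in W$ to

$$\frac{\int_Wg(c)K((x-c)^TA(x-c)/h)\,dc}{\int_WK((x-c)^TA(x-c)/h)\,dc}.$$

Since the kernel is integrable, this tends to $g(x)$ as $h\to0$. All these functions are bounded by $\sup|g|$. Hence some fixed network has risk arbitrarily near $J^*$ and, if $h$ is small, belongs to $\mathcal F_n$ for all large $n$. Together with (13), this proves both theorems. □

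*Proof of Theorem 3:* We begin with *part a)*. Put $\alpha=\omega_0/4$.

1) *Configurations.* Let $0<t\le t_0$ and $a=1-t$. Choose $Q_0$ whose ratio in the definition of $\omega(t)$ exceeds $3\alpha$. By Vitali's covering theorem, finitely many disjoint, arbitrarily small homothetic copies of $\{\rho_{Q_0}\le1\}$ fill more than two thirds of the unit cube. Their forms make up a set $Q$ of $\mathcal A$-forms with all eigenvalues above $\sup\ell_n$ and with $\mu\{a<\rho_Q\le1\}>2\alpha$. Level sets of forms are null, so (10) holds for $a'$ near $a$ and $b$ near $1$.

2) *One stage of the construction.* We define $K$ on intervals $[0,u_j]$ with $u_j\uparrow1$. At each stage it is smooth, positive, nonincreasing, and constant near $u_j$. Start with $u_0=1-\epsilon/2$ and any such function equal to $1-v$ on $[0,1-\epsilon]$.

At stage $j\ge1$, write $u=u_{j-1}$ and apply step 1 with $t=\min\{t_0,(1-u)/2\}$. Choose a smooth $\psi$ with values in $[0,1]$, compactly supported in $(a,1)$ and equal to $1$ on $[a',b]$. Let

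$$\chi(y)=\frac{e^{-1/(1-y)}}{e^{-1/(1-y)}+e^{-1/y}},\qquad0<y<1.$$

This function decreases from $1$ to $0$, is flat at both ends, and satisfies $|\chi'|\le C_p\chi^{1-1/p}$ for every $p\ge1$. For large $n$, consider the extension

$$K_n(v)=\begin{cases}K(v),&0\le v\le u,\\[2pt] K(u)\Big[\Lambda^{-j}+(1-\Lambda^{-j})\,\chi\Big(\dfrac{v-u}{a-u}\Big)\Big],&u<v<a,\\[6pt] K(u)\Lambda^{-j}\exp\displaystyle\int_a^v\psi\,(\log H)',&a\le v\le1-n^{-2}.\end{cases}$$

It is smooth, nonincreasing, constant near $1-n^{-2}$, and proportional to $H$ on $[a',b]$. Taking $p=4j$ shows that $|(\log K_n)'|=O(\Lambda^{1/4})$ on $[0,a]$.

Continue $K_n$ in any way to a kernel of bounded support. Lemma 6 applies, and its network lies in $\mathcal F_n$ for large $n$. By (9), $\delta_n=K_n(1-n^{-2})$ satisfies $\log(e/\delta_n)\le3\Lambda$ for large $n$, which gives (4). By (6), $\sup_f\mu(S_f(\delta_n))\le C_dk_nn^{-3/2}\to0$. So Lemma 2 applies with $\gamma=\alpha/200$, and its constant $\Delta$ does not depend on $j$. With probability tending to one,

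$$\inf_{\mathcal F_n}J_n\le1-\frac\alpha{100},\qquad\text{and}\qquad J_n(f)\le1-\frac\alpha{200}\ \Rightarrow\ \int f^2d\mu\ge\Delta\quad(f\in\mathcal F_n).\tag{14}$$

Both lemmas allow arbitrary sequences of kernels, so this convergence is uniform over the continuations. Choose $n_j$, larger than all earlier choices, such that at $n=n_j$ (4) holds and (14) has probability at least $1-1/j$ for every continuation. Set $u_j=1-n_j^{-2}$ and $K=K_{n_j}$ on $[0,u_j]$.

3) *Smoothness.* On $[a,1-n^{-2}]$ the $p$th derivative of $K_n$ is $O(\Lambda^{p-j})$, with constants independent of $n$. We may therefore also require of $n_j$ that these derivatives be at most $1/j$ for all $p<j$, and that $K(u_j)\le n_j^{-j}$. On the first new interval of stage $j+1$, the $p$th derivative is then at most $C_p'n_j^{-j}(2n_j^2)^p$ in absolute value, which tends to zero. Thus $K$ and all its derivatives tend to zero at $1$. Setting $K=0$ on $[1,\infty)$ gives a $C^\infty$ kernel.

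4) *Inconsistency.* The final kernel is a continuation of every stage. On the event (14) with $n=n_j$ and $j$ large, every least squares estimate has $J_n(\hat f_n)\le1-\alpha/200$. Since $r=0$, it follows that $J(\hat f_n)-J^*=\int\hat f_n^2d\mu\ge\Delta$. This proves (5).

For *part b)*, fix $1-t_0=a<a'<b<1$ and $\psi$ as above. A distant center and a suitable multiple of any $A\in\mathcal A$ give a single form $q$ with $a'<q<b$ on the cube. Then $Q=\{q\}$ satisfies (10) with $\alpha=1$. Start with $K=1$ on $[0,u_0]$, where $u_0$ is so large that the matrix of $u_0q$ has all eigenvalues above $\sup\ell_n$.

At stage $j$, put $u=u_{j-1}$ and $V=2u$. Extend $K$ as a constant up to $aV$, and then up to $4n^3$ by

$$K_n(Vv)=K(u)\exp\int_a^v\psi\,(\log H)'.$$

For any positive nonincreasing continuation, Lemma 6 applies to the kernel $v\mapsto K_n(Vv)$. Multiplying its forms by $V$ gives a network in $\mathcal F_n$ for large $n$. Since $4R_n^2L_n\le4n^3$, (9) again gives (4). The sets $S_f(\delta_n)$ miss the cube for large $n$, so Lemma 2 applies too.

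Choose $n_j$ as before and set $u_j=4n_j^3$. Because $K_n(V)\le2\cdot2^{-(b-a')\Lambda}$, we may also require $K(u_j)u_j^{d/2}\le2^{-j}$. We have $K\le K(u_j)$ on $[2u_{j-1},2u_j]$, so $\int K(\|x\|^2)dx<\infty$. Step 4 now gives (5). □

## V. Conclusion

For NRBF networks, small kernel values cost at most an iterated logarithm per node, and for some smooth kernels this cost is attained. With bounded support, a design density, and fixed bounds on the weights, the regression function and the field diameters, the kernel can be removed from the growth condition exactly when $\omega_0=0$. Diagonal matrices have this property at any eccentricity, whereas full matrices in dimension at least two do not.

The counterexamples use specially constructed kernels and a subsequence of sample sizes. They imply no failure of the Gaussian or Epanechnikov kernel itself. We have not optimized the powers of $B_n$.
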